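\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\half}{\tfrac12\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}

\title{Pipage Rounding of Matroid Bases under Arbitrary Side Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rounding of a fractional base of a matroid when the objective is
submodular and further constraints, such as budgets and fairness quotas, must
be nearly preserved. The output has to be a base, and its error has to lie in
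a prescribed convex set. For linear objectives, iterated rounding and
discrepancy theory provide many such guarantees.

We prove that these guarantees transfer to submodular objectives, for every
matroid and every convex set of errors. If linear objectives can be rounded
with error in $C$, on the integer grid and proportionally on finer grids, then
every fractional base is the mean of a random base whose error always lies in
$\epsilon^{-O(1)}C$ and which retains a $1-\epsilon$ fraction of the
multilinear extension of every nonnegative submodular function. The factor
depends on $\epsilon$ alone. The reduction uses the linear rounding as a black
box, never queries the objective, and takes polynomial time for polyhedral
$C$. We also show that the factor must be polynomial in $1/\epsilon$, and that
matroid bases are the only families of equal-size sets for which such a
theorem holds.
\end{abstract}

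\section{Introduction}

Many algorithms for submodular maximization first optimize the multilinear
extension over a polytope and then round the resulting point. For a matroid
the second step is free, since pipage rounding reaches a base without losing
value in expectation~\cite{AS04,CCPV11}. Applications often impose more than a
matroid. A committee may have quotas for several overlapping
attributes~\cite{CHV18}, a spanning tree may have degree bounds, and either
may have a budget.

Li, Xu, Yang and Zhang~\cite{LXYZ25} encounter the simplest instance of this
difficulty in fair submodular maximization under a knapsack constraint.
Ordinary pipage rounding preserves the group counts, and preserves the budget
only in expectation. Their weighted pipage rounding does the reverse. With a
linear objective there would be little conflict, because iterated rounding
preserves the counts and changes the total weight by at most a few items.

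This paper asks whether submodularity causes a real conflict between hard and
side constraints. Given any matroid, and any side constraints that can be
respected up to some error for linear objectives, how much more error does a
submodular objective need? We show that, at the price of an $\epsilon$ fraction
of the value, the answer is a factor that does not depend on the instance.

\subsection{Problem Definition and Challenges}

Let $E$ be a set of $n$ elements and let $P\subseteq[0,1]^E$ be the base
polytope of a matroid given by an independence oracle. We identify sets with
their indicator vectors. By adding dummy elements, this also covers the
independent sets of a matroid, the family of all subsets, and the fairness
constraint of~\cite{LXYZ25}, which puts lower and upper quotas on disjoint
groups. The last two become partition matroids.

An \emph{error body} is a closed convex set $C\subseteq\R^E$ containing $0$. It
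need not be bounded or symmetric. The main example is
$C=\{v:\|Av\|_\infty\le D\}$, where the rows of $A$ are the side constraints.

\begin{definition}[Linear Roundability]\label{def:lin}
The pair $(P,C)$ is \emph{linearly roundable} if, for every integer $N\ge1$
and every $x\in P$, there is a random $x'\in P\cap\frac1N\Z^E$ with
$\E[x']=x$ that always satisfies $\|x'-x\|_\infty<\frac1N$ and
$x'-x\in\frac1NC$. It is \emph{unit roundable} if this holds for $N=1$.
\end{definition}

By separation, the condition $\E[x']=x$ says that for every linear objective
some admissible $x'$ is at least as good as $x$. A grid cell of $P$ is again a
matroid base polytope (Lemma~\ref{lem:box}). Hence a result for $N=1$ that
holds for all matroids, or for all partition matroids, gives every $N$.

There are three obstacles to a black-box reduction. First, the linear rounding
may use a single random bit for all coordinates, which can destroy a submodular
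objective. Second, the pairs that pipage rounding exchanges in a general
matroid depend on its earlier choices, so there is no fixed list of vectors
whose signs could be balanced. Moreover, $x+v\in P$ does not imply $x-v\in P$,
so the symmetry on which discrepancy arguments usually rely is missing. Third,
the value may be spread over many scales, with few valuable elements and many
cheap ones. An argument that handles a constant fraction of the elements at a
time pays for $\log n$ rounds. We need a bound that holds for every coordinate
at once.

\subsection{Our Techniques and Results}

We write $F$ for the multilinear extension of $f$. Our main result is the
following.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there is $T=\epsilon^{-O(1)}$, depending only on
$\epsilon$, with the following property. If $(P,C)$ is linearly roundable and
$x\in P$, then there is a random base $Y$ such that
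\begin{enumerate}
\item[(i)] $\E[Y]=x$;
\item[(ii)] $Y-x\in T\cdot C$ with probability one;
\item[(iii)] $\E[f(Y)]\ge(1-\epsilon)F(x)$ for every nonnegative submodular
$f$, monotone or not.
\end{enumerate}
If $x$ is rational and $C$ is an explicit rational polyhedron, then $Y$ can be
sampled in time polynomial in the input size and $1/\epsilon$, given a sampler
for Definition~\ref{def:lin}.
\end{theorem}

The proof has two parts. With \emph{sparse exchanges}, we show that at every
point of $P$ a step made of many independent pipage moves can be imitated, in
every coordinate, by an unbiased step that respects both $P$ and $C$. The
length of this step is independent of $n$. \emph{Shadow pipage rounding} takes
a bounded number of these steps. The moves being imitated form a second
process, the shadow, which may leave $P$ but loses no value. We compare the two
processes through a Lipschitz minorant of the objective.

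Known results for linear objectives now give the optimal ratio $1-1/e$, up to
$\epsilon$, with their own error bounds.

\begin{corollary}\label{cor:app}
Let $f$ be nonnegative, monotone and submodular. Let $\opt$ be its maximum over
the bases $S$ with $\ell\le AS\le u$, assuming that one exists. In expected
time polynomial in the input size and $1/\epsilon$, one can find a base of
expected value at least $(1-1/e-\epsilon)\opt$ that violates each row by at
most $\epsilon^{-O(1)}D$, in each of these cases:
\begin{enumerate}
\item[(a)] any matroid, where $D$ is the largest $\ell_1$ norm of a column of $A$;
\item[(b)] any matroid and $m$ rows with entries in $[-1,1]$, where $D=\sqrt m$;
\item[(c)] a partition matroid, where $D$ is the largest $\ell_2$ norm of a
column (in the real-RAM model);
\item[(d)] a partition matroid with ordered parts, where the rows are the sums
of $m$ attributes in $[-1,1]$ over all prefixes of the parts, and $D=m$;
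\item[(e)] all subsets in place of bases, where $A$ is totally unimodular and $D=1$.
\end{enumerate}
\end{corollary}

For example, by (c) the quotas for one attribute can be met exactly, while the
quotas for $\Delta$ further attributes, each with any number of groups, are
missed by $O_\epsilon(\sqrt\Delta)$ elements. For the family of all subsets,
Theorem~\ref{thm:main} gives an error of $O_\epsilon(1)$ times the hereditary
discrepancy, in any norm.

The dependence on $\epsilon$ cannot be removed.

\begin{theorem}\label{thm:lower}
For every sufficiently small $\epsilon$, there are a $0/1$ matrix $A$ with
$O(\log\frac1\epsilon)$ rows and a nonnegative monotone submodular $f$ such
that every set $S$ with $f(S)\ge(1-\epsilon)F(\half)$ has
$\|A(S-\half)\|_\infty=\Omega(1/\epsilon)$. Consequently
Theorem~\ref{thm:main} requires
$T=\Omega\big(\epsilon^{-1}/\sqrt{\log(1/\epsilon)}\big)$.
\end{theorem}

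Our proof gives $T=O(\epsilon^{-242})$, and we have not optimized the exponent.
We stress that side constraints, including a budget, are met up to an additive
error. At this level of generality some error is unavoidable. Case (e) contains
bipartite perfect matching, which has no constant-factor approximation under
the projection games conjecture and a standard complexity
assumption~\cite{CRSVZ26}.

\subsection{Other Related Works}

Swap rounding~\cite{CVZ10} keeps the multilinear value and obeys Chernoff
bounds. With $m$ rows and entries in $[0,1]$, a row of fractional value $b$ has
error $O(\sqrt{b\log m}+\log m)$, which grows with the instance;
see~\cite{CHV18,HTNV24} for fairness guarantees of this type. Multiplicative
violations of fairness are studied in~\cite{MST26,CRSVZ26}. The latter obtains
ratio $1/2-\epsilon$ for a matroid and a constant number of disjoint groups,
with the lower quotas relaxed by a factor $1-\epsilon$.

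For linear objectives, rounding with hereditary discrepancy is due
to~\cite{LSV86}, and matroid versions appear in~\cite{KLS12,BN16,BLRT26}. Two
general transfer results are closest to ours in purpose. Bansal~\cite{Ban19}
adds concentration of linear functions to iterated rounding algorithms with
slack. Swamy, Traub, Vargas Koch and Zenklusen~\cite{STVZ} add a linear
objective to any face-preserving rounding. Neither gives a guarantee for
submodular objectives. Smirnov and Vershynin~\cite{SV26} show that a random
sample can be edited slightly to have low star discrepancy, which is similar in
spirit to our comparison with a shadow.

We borrow several ideas. Rounding one binary digit at a time is
from~\cite{LSV86}, and projecting a random vector onto a convex set is
from~\cite{Rot17}. Suppressing Fourier coefficients by averaging is a standard
device in the theory of Sidon systems~\cite{Pis17}. The contraction principle
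is from~\cite{LT91}. Our comparison of a sample with two sparser samples is a
form of the boosting argument used for submodular functions in~\cite{FV16}.

\subsection{Roadmap}

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:sparse} constructs
one step. Section~\ref{sec:shadow} combines the steps and proves
Theorem~\ref{thm:main}, and Section~\ref{sec:con} lists open questions. The
implementation and the proofs of Corollary~\ref{cor:app} and
Theorem~\ref{thm:lower} are in the appendix.

\section{Preliminaries}\label{sec:pre}

A function $f:2^E\to\R$ is submodular if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$
for all $S,S'$. We write $e_i$ for a unit vector, $a^+=\max\{a,0\}$, and
$\|Z\|_2=(\E Z^2)^{1/2}$ for a real random variable $Z$.

\begin{definition}[Multilinear Extension]
For $x\in[0,1]^E$, let $F(x)=\E f(X)$, where $X$ contains each element $i$
independently with probability $x_i$.
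\end{definition}

\begin{lemma}[\cite{CCPV11,FMV11}]\label{lem:F}
If $f$ is submodular, then $F$ is affine along each $e_i$, has nonpositive
mixed second derivatives, and is convex along each $e_i-e_j$. If also $f\ge0$,
then $\max_Sf(S)\le4F(\half)$.
\end{lemma}

An \emph{exchange} at a base $B$ is a vector $d=\mathbf 1_I-\mathbf 1_J$, with
$I\cap B=\emptyset$ and $J\subseteq B$, such that $B+d$ is a base. We call $I$
and $J$ its \emph{sides}.

\begin{lemma}[\cite{GM75}]\label{lem:GM}
Let $d$ be an exchange at $B$. For every partition of either side into $k$
possibly empty classes, there is a partition of the other side such that each
$d_a=\mathbf 1_{I_a}-\mathbf 1_{J_a}$, $a\in[k]$, is an exchange at $B$. It can
be found in polynomial time by matroid union.
\end{lemma}

The versions for the two sides are equivalent under matroid duality.

\begin{lemma}[see \cite{Fuj05}]\label{lem:box}
For an integer $N\ge1$, $a\in\Z^E$ and $U\subseteq E$, the set
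$\{y\in[0,1]^U:a+y\in NP\}$ is empty or is the base polytope of a matroid on
$U$. The rank function of this matroid is computable by submodular
minimization.
\end{lemma}

We need the contraction principle in a form that keeps a distribution fixed.

\begin{lemma}[Contraction]\label{lem:contr}
Let $R$ be a random variable with finite support. For $c$ in a finite set $S$,
let $\phi_c$ be a real function on this support and let $\psi_c:\R\to\R$ be
$1$-Lipschitz. For every coupling of $R$ with a uniform $\zeta\in\{\pm1\}^S$,
there is a coupling of $R$ with a uniform $\xi\in\{\pm1\}^S$ such that
\[
\E\sum_c\xi_c\phi_c(R)\ge\E\sum_c\zeta_c\psi_c(\phi_c(R)).
\]
\end{lemma}
\begin{proof}
By duality for the transportation problem, the largest possible left side is
\[
\min_h\Big\{\E_\xi\max_r\Big[h(r)+\sum_c\xi_c\phi_c(r)\Big]-\E h(R)\Big\}.
\]
Fix $h$, an index $c$, and the other signs. The average of the maximum over
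$\xi_c$ has the form
$\frac12\max_{r,r'}[H(r)+H(r')+|\phi_c(r)-\phi_c(r')|]$. It does not increase
when $\phi_c$ is replaced by $\psi_c\circ\phi_c$. Make this replacement for
each $c$ in turn and apply duality again.
\end{proof}

\section{Sparse Exchanges}\label{sec:sparse}

A \emph{cell} $c$ is either an element $i$, with direction $v^c=e_i$, or an
ordered pair $(i,j)$ of distinct elements, with direction $v^c=e_i-e_j$. For a
family of cells and signs $\xi$ indexed by it, put $v(\xi)=\sum_c\xi_cv^c$.

Fix $\beta\in(0,1/4)$. Let $1/\gamma$ be the least power of two that is at
least $10^9\beta^{-5}$, and set
\[
k=\gamma^{-5},\qquad\mu=k^{-2},\qquad\eta=\gamma^{12}/46080.
\]
This section proves the following lemma.

\begin{lemma}[Local Step]\label{lem:step}
Let $(P,C)$ be unit roundable, let $y\in P$, and put $K=(P-y)\cap C$. There are
a family $\cF$ of cells and a map $z:\{\pm1\}^{\cF}\to K$ such that:
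\begin{enumerate}
\item[(a)] every element lies in at most $2/\gamma$ cells, and every $i$ with
$y_i(1-y_i)\ge\beta$ lies in at least one;
\item[(b)] for uniform $\xi$, we have $\E z(\xi)=0$ and
$\E\big(z_l(\xi)-\eta v_l(\xi)\big)^2\le\eta^2\beta^3/2$ for every $l\in E$.
\end{enumerate}
\end{lemma}

To \emph{thin an exchange by a factor $k$ on one side}, give the elements of
that side pairwise independent uniform labels in $[k]$. Apply
Lemma~\ref{lem:GM} to the label classes, and keep $d_a$ for an independent
uniform $a\in[k]$. Each element of either side survives with probability
exactly $1/k$. Two elements of the labelled side both survive with probability
$1/k^2$.

\begin{algorithm}[htb]
\caption{Sparse Exchange}\label{alg:sparse}
\begin{algorithmic}[1]
\Require A point $y\in P$, written as a convex combination of bases.
\Ensure A base $B$ and an exchange $d=\mathbf 1_I-\mathbf 1_J$ at $B$.
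\State Draw independent bases $B,B'$ from this combination, and set $d\gets B'-B$.
\State Thin $d$ by a factor $k$ on the side $I$.
\State Thin the result by a factor $k$ on the side $J$.
\State \Return $(B,d)$.
\end{algorithmic}
\end{algorithm}

Since $\Pr[i\in B'\setminus B]=\Pr[i\in B\setminus B']=y_i(1-y_i)$, the output
satisfies, for all $i\ne l$,
\begin{equation}\label{eq:sparse}
\Pr[i\in I]=\Pr[i\in J]=\mu y_i(1-y_i),\qquad
\Pr[i,l\in I]\le\frac\mu k,\qquad\Pr[i,l\in J]\le\frac\mu k .
\end{equation}
In particular $\E d=0$. Call a cell $i$ \emph{active} if $i\in I$, and a cell
$(i,j)$ active if $i\in I$ and $j\in J$.

\paragraph{Algorithmic Intuition.}
Two given elements rarely occur on the same side of a sparse exchange. An
element may still have frequent companions on the opposite side, as happens in
a small part of a partition matroid. We make these pairs cells. An element with
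no frequent companion becomes a cell on its own, because the response of the
matroid to moving it is spread thinly over many coordinates.

To show that $v(\xi)$ can be imitated, we examine the residual $u$ of the best
imitation. If $u$ were large, we could improve the imitation using the error
that the linear rounding makes on part of a sparse exchange. On so sparse a set,
each coordinate of $u$ depends essentially only on the sign of its own cell. We
do not control the signs of the rounding error, but we partly control where it
vanishes, and by Lemma~\ref{lem:contr} that suffices.

\begin{lemma}[Disjoint Cells]\label{lem:disjoint}
Let $\cD$ be a family of pairwise disjoint cells. Suppose that each is active
with probability at least $q>0$, and that
\[
\Pr[c\text{ is active and }l\in I\cup J]\le s\qquad\text{for all }c\in\cD,\ l\notin c.
\]
Then there is a map $z:\{\pm1\}^{\cD}\to(9216/q)K$ with $\E z=0$ and
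$\|z_l-v_l\|_2\le3072\sqrt{\mu s}/q$ for every $l\in E$.
\end{lemma}

\begin{proof}
Let $t=9216/q$, and let $\cZ$ be the compact convex set of mean-zero maps
$\{\pm1\}^{\cD}\to K$. By the minimax theorem and continuity, it suffices to
bound the weighted average of the squared errors for arbitrary weights $w_l>0$
with $\sum_lw_l=1$.

Use the inner product $\langle z,z'\rangle=\sum_lw_l\E[z_lz'_l]$. Let $z$ be
the projection of $v$ onto $t\cZ$, and put
\[
u=v-z,\qquad a=\langle u,u\rangle,\qquad b=\langle u,v\rangle .
\]
Then $\E u=0$, and the optimality of $z$ gives
\begin{equation}\label{eq:proj}
t\langle u,z'\rangle\le\langle u,z\rangle=b-a\qquad\text{for all }z'\in\cZ.
\end{equation}
Taking $z'=0$ shows that $a\le b$. For $l\in c\in\cD$, let
$H_l=w_l\E[u_l\xi_c]$. Put $g_c=|H_i|$ if $c=i$, and $g_c=|H_i-H_j|$ if
$c=(i,j)$. Expanding $v$ gives $b\le\sum_cg_c$.

\emph{Step 1: a supply of maps in $\cZ$.}
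A \emph{context} $\omega$ consists of three independent objects: an output
$(B,d)$ of Algorithm~\ref{alg:sparse}, a uniform
$\lambda\in\{\frac1{32},\frac2{32},\dots,1\}$, and a uniform choice of one of
the two sides. Let $S\subseteq\cD$ be the set of active cells.

Given $\omega$, thin $d$ by a factor $3$ on the chosen side, with fully
independent labels. Let $d'$ be the part kept and $d'',d'''$ the other two.
Put $\chi_l=|d'_l|$. Use unit roundability to round $B+\lambda d'\in P$ to a
base $Y$, and let
\[
R=Y-(B+\lambda d').
\]
Then $R\in C$ and $\E[R\mid\omega]=0$. An unbiased rounding does not change
integral coordinates, so $|R_l|\le\chi_l$. Moreover,
\begin{equation}\label{eq:anchor}
B+\tfrac\lambda3d+\tfrac13R
=\tfrac13\big(Y+(B+\lambda d'')+(B+\lambda d''')\big)\in P.
\end{equation}

For each $\omega$, take any coupling of the conditional law of $R$ with uniform
signs $\xi_S$, and draw the remaining signs independently. Then $\xi$ is
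uniform and independent of $\omega$. We claim that
$z'(\xi)=\frac13\E[R\mid\xi]$ belongs to $\cZ$. It has mean zero and takes
values in $C$. By independence, $\E[B+\frac\lambda3d\mid\xi]=y$. Taking the
conditional expectation of \eqref{eq:anchor} therefore gives
$y+z'(\xi)\in P$, as required.

\emph{Step 2: isolating the diagonal.}
Write $u_l=\sum_Q\hat u_l(Q)\prod_{c\in Q}\xi_c$, where $Q$ ranges over the
nonempty subsets of $\cD$. Averaging over the signs outside $S$ keeps only the
terms with $Q\subseteq S$, and does not change $\E[u_lR_l]$. Let $\rho_l$ be
the sum of the terms kept, omitting the term $Q=\{c\}$ if $l\in c\in S$.

Since the cells are disjoint, every $Q$ occurring in $\rho_l$ contains a cell
that does not contain $l$. Parseval's identity and the hypothesis give
$\E[\mathbf 1_{l\in I\cup J}\,\rho_l^2]\le s\|u_l\|_2^2$. By
\eqref{eq:sparse}, $\Pr[l\in I\cup J]\le\mu$. Two applications of the
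Cauchy--Schwarz inequality yield
\[
\sum_lw_l\E|\rho_lR_l|\le\sqrt{\mu s}\sum_lw_l\|u_l\|_2\le\sqrt{\mu sa}.
\]
With $\phi_c(R)=\sum_{l\in c}H_lR_l$, we obtain, for every choice of the
couplings,
\begin{equation}\label{eq:diag}
3\langle u,z'\rangle\ge\E\sum_{c\in S}\xi_c\phi_c(R)-\sqrt{\mu sa}.
\end{equation}

\emph{Step 3: choosing the couplings.}
In each cell fix a \emph{leader}, an element with the largest $|H_l|$. For an
active pair $c=(i,j)$,
\[
\phi_c(R)=\big[H_iY_i+H_j(Y_j-1)\big]-\lambda(\chi_iH_i-\chi_jH_j).
\]
The same holds for an active singleton if we put $H_j=\chi_j=0$. The bracket
takes at most four values, which depend only on $c$. If the leader has
$\chi=1$, then $\chi_iH_i-\chi_jH_j$ takes at most two values, each of absolute
value at least $g_c/2$.

Call $\lambda$ \emph{good for $c$} if all these combinations, at most eight,
give $|\phi_c|\ge g_c/64$. Each combination excludes an open interval of length
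at most $1/16$, and thus at most two of the $32$ values of $\lambda$. So
$\lambda$ is good for $c$ with probability at least $1/2$. Call $c$
\emph{usable} in $\omega$ if it is active, its leader lies on the chosen side,
and $\lambda$ is good for it. Every cell is usable with probability at least
$q/4$.

Fix $\omega$. For usable $c$, define $\psi_c(r)=\min\{|r|,g_c/64\}$. If its
leader has $\chi=1$, set $\zeta_c=1$. Otherwise, using fresh randomness, set
$\zeta_c=1$ with probability $1/4$ and $\zeta_c=-1$ with probability $3/4$.
For the other $c\in S$, take $\psi_c=0$ and a fresh uniform sign. The leaders
of usable cells are distinct elements of the labelled side, so their indicators
$\chi$ are independent with mean $1/3$. Hence $\zeta$ is uniform on
$\{\pm1\}^S$.

Let $c$ be usable. If its leader has $\chi=1$, then $\psi_c(\phi_c)=g_c/64$.
If not, then $\zeta_c$ has conditional mean $-1/2$, and $\psi_c(\phi_c)$
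vanishes unless the other element of $c$ has $\chi=1$. That last event has
probability at most $1/3$. Therefore
\[
\E[\zeta_c\psi_c(\phi_c(R))\mid\omega]
\ge\frac{g_c}{64}\Big(\frac13-\frac12\cdot\frac13\Big)=\frac{g_c}{384}.
\]
Choose the coupling in each context by Lemma~\ref{lem:contr}. The first term on
the right of \eqref{eq:diag} is then at least
$\frac q4\sum_c\frac{g_c}{384}\ge\frac{qb}{1536}$.

Combining \eqref{eq:proj} and \eqref{eq:diag}, we get
\[
\frac{qb}{1536}-\sqrt{\mu sa}\le\frac{3b}t=\frac{qb}{3072}.
\]
As $a\le b$, this implies $\sqrt a\le3072\sqrt{\mu s}/q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Call $(i,j)$ \emph{heavy} if $\Pr[i\in I,\ j\in J]\ge\gamma\mu$. Let $\cF$
consist of all heavy pairs, and of all elements $i$ such that
$y_i(1-y_i)\ge\beta$ and no pair $(i,j)$ is heavy.

Suppose that $i$ is the first element of $1/\gamma$ heavy pairs. By
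\eqref{eq:sparse} and inclusion--exclusion, one of these pairs is active with
probability at least $\mu-\mu/(2\gamma^2k)\ge\mu/2$. This contradicts
$\Pr[i\in I]\le\mu/4$. The same argument applies to second elements, which
proves (a).

By greedy edge coloring, the heavy pairs split into at most $4/\gamma$ families
of disjoint cells. If $(i,j)$ is active and a third element $l$ lies in
$I\cup J$, then $i,l\in I$ or $j,l\in J$. So Lemma~\ref{lem:disjoint} applies
to each of these families with $q=\gamma\mu$ and $s=2\mu/k$. It applies to the
singletons with $q=\beta\mu$ and $s=2\gamma\mu$, because for a singleton $i$ and
$l\ne i$,
\[
\Pr[i\in I,\ l\in I\cup J]\le\mu/k+\gamma\mu\le2\gamma\mu .
\]
Add the resulting maps. The sum has mean zero and takes values in
$\frac5\gamma\cdot\frac{9216}{\gamma\mu}K=\eta^{-1}K$. In every coordinate, its
$L_2$ distance from $v$ is at most
\[
3072\Big(\frac{\sqrt{2\gamma}}\beta+\frac4\gamma\cdot\frac{\sqrt{2/k}}\gamma\Big)
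\le\frac{22000\sqrt\gamma}\beta\le\sqrt{\beta^3/2}.
\]
Multiplying the sum by $\eta$ proves (b).
\end{proof}

The step can be sampled by solving one linear program. We prove this in
Appendix~\ref{app:alg}.

\begin{lemma}[Efficient Step]\label{lem:efficient}
If $y$ is rational and $C$ is an explicit rational polyhedron, then in time
polynomial in the input size and $1/\beta$ one can compute $\cF$ and sample a
pair $(\xi,z)$ such that $\xi$ is uniform, $z\in K$, $\E z=0$, and
$\E(z_l-\eta v_l(\xi))^2\le\eta^2\beta^3$ for every $l$.
\end{lemma}

\section{Shadow Pipage Rounding}\label{sec:shadow}

We now prove Theorem~\ref{thm:main}. Algorithm~\ref{alg:shadow} rounds the
point $\half$, and Section~\ref{sec:digits} reduces the general case to it. The
analysis uses only Lemma~\ref{lem:step}(a) and the properties of $(\xi,z)$
listed in Lemma~\ref{lem:efficient}. Lemma~\ref{lem:step} supplies these for
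every error body.

\begin{algorithm}[htb]
\caption{Shadow Pipage Rounding}\label{alg:shadow}
\begin{algorithmic}[1]
\Require A unit roundable pair $(P,C)$ with $\half\in P$, and $\epsilon\in(0,1)$.
\Ensure A random base $Y$.
\State Set $\beta\gets10^{-5}\epsilon^2$, $L\gets\lceil1/(\beta\eta^2)\rceil$
and $y^0\gets\half$.
\For{$t=0,\dots,L-1$}
\State Sample a local step $(\xi^t,z^t)$ at $y^t$, and let $v^t=v(\xi^t)$.
\State Set $y^{t+1}\gets y^t+z^t$.
\EndFor
\State \Return the base $Y$ obtained from $y^L$ by the linear rounding.
\end{algorithmic}
\end{algorithm}

\subsection{Rounding Properties}

The sequence $y^0,\dots,y^L,Y$ is a martingale in $P$ with increments in $C$.
This gives the first property.

\begin{lemma}[Marginals and Error]\label{lem:error}
$\E Y=\half$ and $Y-\half\in(L+1)C$, where
$L=O(\beta^{-121})=O(\epsilon^{-242})$.
\end{lemma}

\begin{lemma}[Objective Guarantee]\label{lem:obj}
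$\E f(Y)\ge(1-\epsilon)F(\half)$ for every nonnegative submodular $f$.
\end{lemma}

The second property rests on two lemmas.

\begin{lemma}[Shadow]\label{lem:shadow}
There is a random $V\in[0,1]^E$ such that $\E|Y_i-V_i|\le12\beta$ for every
$i$, and $\E G(V)\ge G(\half)$ whenever $G$ is the multilinear extension of a
submodular function.
\end{lemma}
\begin{proof}
Let $W^t=\half+\eta\sum_{r<t}v^r$. Let $\tau_i$ be the first time at which
$W_i^t\notin[\beta,1-\beta]$, or $L$ if there is none. Put
$V_i^t=W_i^{\min\{t,\tau_i\}}$ and $V=V^L$.

In each iteration, apply the signs to $V^t$ one at a time. A coordinate that
has not stopped moves by at most $2\eta/\gamma\le\beta$ in total, so all
intermediate points lie in the cube. Each sign causes a mean-zero move along
$e_i-e_j$, a mean-zero move along some $e_i$, or no move. By
Lemma~\ref{lem:F} and Jensen's inequality, $\E G(V)\ge G(\half)$.

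Fix $i$ and let $h_t=\E[y_i^t(1-y_i^t)]$, so that $h_t-h_{t+1}=\E(z_i^t)^2$.
If $y_i^t(1-y_i^t)\ge\beta$, then $i$ lies in a cell. Conditionally on the
past we then have $\|v_i^t\|_2\ge1$, and hence $\|z_i^t\|_2\ge\eta/2$. This
event has probability at least $4(h_t-\beta)$, because $y_i^t(1-y_i^t)\le1/4$.
Thus $h_{t+1}-\beta\le(1-\eta^2)(h_t-\beta)$, and
$h_L\le\beta+e^{-1/\beta}\le2\beta$.

The difference $y_i^t-W_i^t$ is a martingale starting at $0$. Its increments
have second moment at most $\eta^2\beta^3$. So $\delta=|y_i^{\tau_i}-V_i|$
satisfies $\E\delta\le\sqrt{L\eta^2\beta^3}\le2\beta$. If $\tau_i<L$, then
$y_i^{\tau_i}$ is within $\beta+\delta$ of $0$ or $1$. Given the history at
time $\tau_i$, the bit $Y_i$ has mean $y_i^{\tau_i}$. Therefore
\[
\E|Y_i-V_i|\le\E\delta+2\E\big[y_i^{\tau_i}(1-y_i^{\tau_i})\big]
\le\E\delta+2(\beta+\E\delta+h_L)\le12\beta.\qedhere
\]
\end{proof}

The coordinates where $Y$ and $V$ differ might be exactly those with large
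marginal values. The next lemma replaces the marginal values by fixed weights
of bounded total.

\begin{lemma}[Lipschitz Minorant]\label{lem:minorant}
Let $f$ be nonnegative and submodular, let $\Gamma=F(\half)$, and let
$\Lambda>0$. There are a submodular function $g\le f$, with multilinear
extension $G$, and weights $w_i\ge0$ such that
\[
|g(S\cup\{i\})-g(S)|\le w_i\ \text{ for all }S,i,\qquad
\sum_iw_i\le32\Lambda\Gamma,\qquad G(\half)\ge(1-8/\Lambda)\Gamma .
\]
\end{lemma}
\begin{proof}
Order $E$, let $S_{<i}$ be the part of $S$ that precedes $i$, and put
$p_i(S)=f(S_{<i}\cup\{i\})-f(S_{<i})$. This is nonincreasing in $S$. Hence for
$S'\subseteq S$,
\begin{equation}\label{eq:prefix}
f(S')\ge f(\emptyset)+\sum_{i\in S'}p_i(S)=f(S)-\sum_{i\in S\setminus S'}p_i(S).
\end{equation}
Let $X$ be a uniform subset of $E$. It can be coupled to contain two
independent sets $X_1,X_2$, each of which samples elements independently with
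probability $1/4$. Then $p_i^+(X)^2\le p_i^+(X_1)\,p_i^+(X_2)$, so
$\|p_i^+(X)\|_2\le\E p_i^+(X_1)$. Note that $p_i(X_1)$ is independent of the
event $i\in X_1$. Applying \eqref{eq:prefix} to $S=X_1$ and
$S'=\{i\in X_1:p_i(X_1)>0\}$, and then Lemma~\ref{lem:F}, gives
\[
\sum_i\|p_i^+(X)\|_2\le4\,\E\sum_{i\in X_1}p_i^+(X_1)\le4\max_Sf(S)\le16\Gamma .
\]
Define $\bar p_i$ in the same way for the submodular function
$S\mapsto f(E\setminus S)$, and put $m_i=p_i^+(X)+\bar p_i^+(E\setminus X)$.
Then $\sum_i\|m_i\|_2\le32\Gamma$. By submodularity and \eqref{eq:prefix} for
both functions, every set $Z$ satisfies
\begin{equation}\label{eq:edit}
f(Z)\ge f(X\cap Z)+f(X\cup Z)-f(X)\ge f(X)-\sum_{i\in X\triangle Z}m_i .
\end{equation}

Let $w_i=\Lambda\|m_i\|_2$ and $g(S)=\min_Z[f(Z)+w(S\triangle Z)]$. Clearly
$g\le f$, and the first two bounds hold. The expression in brackets is
submodular in the pair $(S,Z)$, and minimizing over $Z$ preserves
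submodularity. By \eqref{eq:edit}, $g(X)\ge f(X)-\sum_i(m_i-w_i)^+$. The
inequality $(m-w)^+\le m^2/(4w)$ gives
$\E(m_i-w_i)^+\le\|m_i\|_2/(4\Lambda)$, which also holds when $w_i=0$. Summing
over $i$ proves the last bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:obj}]
Apply Lemma~\ref{lem:minorant} with $\Lambda=16/\epsilon$. The function $G$ is
$w_i$-Lipschitz in coordinate $i$. By Lemma~\ref{lem:shadow},
\[
\E f(Y)\ge\E G(Y)\ge\E G(V)-12\beta\sum_iw_i
\ge\Big(1-\frac8\Lambda-384\beta\Lambda\Big)\Gamma\ge(1-\epsilon)\Gamma.\qedhere
\]
\end{proof}

\subsection{Rounding an Arbitrary Point}\label{sec:digits}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose the least $h\ge1$ such that
$2^{-h}\le\frac\epsilon{2n}\min\{x_i,1-x_i\}$ for every fractional coordinate.
Apply Definition~\ref{def:lin} with $N=2^h$ to obtain $x^{(h)}$. Under
independent sampling from $x^{(h)}$, every set has at least
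$(1-\frac\epsilon{2n})^n$ times its probability under $x$. Since $f\ge0$, we
get $F(x^{(h)})\ge(1-\epsilon/2)F(x)$.

For $j=h,\dots,1$, we turn $x^{(j)}\in P\cap2^{-j}\Z^E$ into $x^{(j-1)}$. Let
$N=2^{j-1}$ and $a=\lfloor Nx^{(j)}\rfloor$, and let $U$ be the set of
coordinates where $Nx^{(j)}$ is not an integer. By Lemma~\ref{lem:box},
\[
P_j=\{y\in[0,1]^U:a+y\in NP\}
\]
is a matroid base polytope, and it contains $\half$. Definition~\ref{def:lin}
for this $N$ shows that $(P_j,C\cap\R^U)$ is unit roundable. Run
Algorithm~\ref{alg:shadow} on this pair with $\epsilon_j=\epsilon/(4j^2)$. Call
its output $Y_j$, and set $x^{(j-1)}=(a+Y_j)/N$. The final point $Y=x^{(0)}$ is
a base.

Every stage is unbiased, which proves (i). By Lemma~\ref{lem:error}, (ii) holds
with
\[
T=1+\sum_{j\ge1}2^{1-j}\,O(\epsilon_j^{-242})=O(\epsilon^{-242}).
\]
For (iii), the set function $S\mapsto F((a+S)/N)$ on $U$ is nonnegative, and it
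is submodular by Lemma~\ref{lem:F}. Its multilinear extension at $\half$ equals
$F(x^{(j)})$. By Lemma~\ref{lem:obj},
\[
\E\big[F(x^{(j-1)})\mid x^{(j)}\big]\ge(1-\epsilon_j)F(x^{(j)}).
\]
Since $\sum_j\epsilon_j<\epsilon/2$, we conclude that
$\E f(Y)\ge(1-\epsilon)F(x)$.

For rational $x$, the number $h$ and all the $1/\epsilon_j$ are polynomial in
the input size and $1/\epsilon$. The running time follows from
Lemma~\ref{lem:efficient} and the bound on encoding lengths in
Appendix~\ref{app:alg}.
\end{proof}

\subsection{Further Discussion}

The matroid cannot be replaced by a more general family of equal-size sets,
even when $C=\R^E$. If such a family is not the set of bases of a matroid, its
convex hull has an edge $[S,S']$ with two distinct elements
$i,i'\in S\setminus S'$~\cite{GGMS87}. The only unbiased rounding of the
midpoint picks $S$ or $S'$ with equal probability. For the function
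$Z\mapsto\min\{1,|Z\cap\{i,i'\}|\}$, this has expected value $1/2$, whereas the
multilinear extension is $3/4$.

The distribution in Theorem~\ref{thm:main} does not depend on the objective.
Thus one lottery serves any number of agents with submodular utilities. By (i),
it also meets exactly, in expectation, every linear fairness requirement that
$x$ meets.

\section{Conclusion}\label{sec:con}

Over the bases of any matroid, rounding for submodular objectives needs only
$\epsilon^{-O(1)}$ times the error needed for linear objectives, whatever the
side constraints are. The best exponent is open, and
Theorem~\ref{thm:lower} shows that it is at least one. It is also open whether
unit roundability alone suffices. Our proof needs only that for the point
$\half$, but uses the finer grids for general points.

\appendix

\section{Proof of Lemma~\ref{lem:efficient}}\label{app:alg}

Write $y$ as a convex combination of at most $n+1$ bases. Draw the labels in
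Algorithm~\ref{alg:sparse} from pairwise independent families of polynomial
size, which exist because $k$ is a power of two. The output distribution then
has polynomial support, so $\cF$ can be computed exactly.

Let $\delta=\eta^2\beta^3/40$. Draw independent uniform sign vectors
$\xi^1,\dots,\xi^M$, where $M$ is a sufficiently large polynomial in $n$ and
$1/\delta$. Find $z^0,\dots,z^M\in K$ with
\[
\delta z^0+\frac1M\sum_{r=1}^Mz^r=0
\quad\text{that minimize}\quad
\max_l\frac1M\sum_{r=1}^M\big(z_l^r-\eta v_l(\xi^r)\big)^2
\]
up to an additive $\delta$. The zero solution is always feasible, and each
square is at most $4$. After replacing the square by a piecewise linear
approximation, this is a linear program with a polynomial-time separation
oracle.

With probability $\delta/(1+\delta)$, return $z^0$ with fresh signs. Otherwise
return $(\xi^r,z^r)$ for a uniform $r\in[M]$. The returned signs are uniform,
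and the returned step lies in $K$ and has mean zero.

To bound the error, let $z(\cdot)$ be the map of Lemma~\ref{lem:step}. By
Hoeffding's inequality and the Vapnik--Chervonenkis theorem, the following two
statements hold with probability at least $1-\delta$. For every $l$, the
empirical squared error of $z_l(\cdot)$ is at most $\eta^2\beta^3/2+\delta$.
For every halfspace, the fraction of the points $z(\xi^r)$ in it is within
$\delta$ of the probability that it contains $z(\xi)$.

Assume both. For $\theta\in\R^E$, let $h(\theta)=\max_{p\in K}\theta\cdot p\ge0$.
The variable $\min\{1,-\theta\cdot z(\xi)\}$ has nonpositive mean and lies in
$[-h(\theta),1]$. Integrating over its level sets shows that its empirical mean
is at most $\delta(1+h(\theta))$. Linear programming duality now gives
\begin{multline*}
\min\Big\{\frac1M\sum_r(1-\lambda_r):\ \lambda\in[0,1]^M,\ z^0\in K,\
\delta z^0+\frac1M\sum_r\lambda_rz(\xi^r)=0\Big\}\\
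=\sup_\theta\Big[\frac1M\sum_r\min\{1,-\theta\cdot z(\xi^r)\}-\delta h(\theta)\Big]\le\delta .
\end{multline*}
For a minimizer, the points $z^r=\lambda_rz(\xi^r)$ and $z^0$ are feasible for
our program. By convexity their objective value is at most
$\eta^2\beta^3/2+5\delta$. We add $\delta$ for the accuracy of the solution,
$4\delta$ for the failure event and $4\delta$ for returning $z^0$. The total is
at most $\eta^2\beta^3/2+14\delta\le\eta^2\beta^3$. \qed

\medskip
The coordinates of $y$ occur only in the right-hand sides of the linear
program. If we use basic solutions, the common denominator of $y^t$ therefore
grows additively, by polynomially many bits, in each iteration of
Algorithm~\ref{alg:shadow}.

\section{Proof of Corollary~\ref{cor:app}}\label{app:cor}

Guess the element of an optimal base with the largest singleton value, and
force all more valuable elements to zero. Continuous greedy~\cite{CCPV11} then
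finds $x\in P$ with $\ell\le Ax\le u$ and
$\E F(x)\ge(1-1/e-\epsilon/2)\opt$. Round $x$ by Theorem~\ref{thm:main} with
parameter $\epsilon/2$, and return the best base over all guesses. It remains
to verify linear roundability for $C=\{v:\|Av\|_\infty\le O(D)\}$. By
Lemma~\ref{lem:box} it suffices to treat $N=1$, since a grid cell of a
partition matroid is a partition matroid whose parts lie within the original
parts. The arguments below are known.

\emph{Case (a).}
This is iterated rounding~\cite{KLS12,Ban19}. Let $U$ be the set of fractional
coordinates. The tight rank constraints are spanned by a chain, and each
difference of consecutive sets contains either no element of $U$ or at least
two. So the current face has dimension at least $|U|/2$. Fewer than $|U|/2$
rows have $\ell_1$ norm above $2D$ on $U$. Choose a line in the face that
preserves those rows, move without bias to one of its two endpoints in the
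face, and repeat. Each row changes by at most $2D$ in total.

\emph{Case (b).}
Bansal and Nagarajan~\cite{BN16} round a fractional base of any matroid with
error $O(\sqrt m)$ on $m$ rows with entries in $[-1,1]$. A face of $P$ is a
matroid base polytope, so this can be done within the minimal face of the
point. By~\cite{STVZ}, a rounding that stays in the minimal face can be made not
to increase a given linear cost, at twice the error. The ellipsoid method then
writes the point as a convex combination of bases with error $O(\sqrt m)$.

\emph{Cases (c)--(e).}
Consider a partition matroid and any seminorm. Suppose that every family of
disjoint pairs $(i,j)$, each inside one part, has signs with
$\|\sum\pm(e_i-e_j)\|\le D'$. We follow~\cite{LSV86}. First use pipage moves
inside the parts to round without bias to adjacent multiples of $2^{-h}$, where
$2^h\ge n$. This causes error at most $D'$. For $r=h,\dots,1$, every part
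contains an even number of odd multiples of $2^{-r}$. Pair them up, and add
$2^{-r}$ times the signed sum above or its negative, with equal probability.
The total error is at most $2D'$.

In (c), we have $D'=O(D)$ by~\cite{GFL26}, which signs vectors of Euclidean
norm at most one with $\ell_\infty$ discrepancy $O(1)$ in polynomial real-RAM
time. In (d), order the pairs by part. Vectors in $[-1,1]^m$ can be signed so
that all prefix sums have $\ell_\infty$ norm at most $2m$~\cite{BG81}, which
gives $D'=4m$. For the family of all subsets, pair each element with a dummy
whose column is zero, so that $D'$ is the hereditary discrepancy. For a totally
unimodular matrix this is at most one, and the signs can be found by linear
programming. This proves (e). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $n=\lfloor(576\epsilon)^{-2}\rfloor$. For some even $m=O(\log n)$, a random
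choice gives sets $Q_1,\dots,Q_n\subseteq[m]$ of size $m/2$ whose pairwise
intersections have size between $m/6$ and $m/3$. Let these be the columns of
$A$. The unit vectors $q_i=\mathbf 1_{Q_i}/\sqrt{m/2}$ have pairwise inner
products in $[\frac13,\frac23]$.

Put $\lambda=1/(3\sqrt n)$. For $\sigma\in\R^n$, let
\[
z=\lambda\sum_i\sigma_iq_i,\qquad r=\sqrt{z\cdot z},\qquad s=\lambda\sum_i\sigma_i .
\]
The coordinates of $z$ sum to $s\sqrt{m/2}$, so $|s|\le\sqrt2\,r$. Define
$\kappa$ by $\kappa(0)=0$, $\kappa'(0)=3$ and
$\kappa''(s)=-\frac23e^{-s^2/8}$. Then $1\le\kappa'\le5$ and
$3s-s^2/3\le\kappa(s)\le3s$. Let
\[
h(\sigma)=\kappa(s)+1-e^{-r^2/2},\qquad f(S)=h(2S-\mathbf 1)-h(-\mathbf 1).
\]

We have $\partial_ih/\lambda=\kappa'(s)+e^{-r^2/2}z\cdot q_i\in[0,6]$. Thus $f$
is monotone and $0\le f\le12\lambda n=4\sqrt n$. For $i\ne j$, let
$c=q_i\cdot q_j$. Since
$-(z\cdot q_i)(z\cdot q_j)\le\frac14(z\cdot(q_i-q_j))^2\le\frac{1-c}2r^2$,
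\[
\frac{\partial_i\partial_jh}{\lambda^2}
\le\kappa''(s)+e^{-r^2/2}\Big(c+\frac{1-c}2r^2\Big)
\le\kappa''(s)+\frac23e^{-r^2/4}\le0 .
\]
The middle inequality is affine in $c$. With $t=r^2/4$, it reads $1+t\le e^t$
at $c=\frac23$ and $1+4t\le2e^t$ at $c=\frac13$, and both hold. Hence $f$ is
submodular.

For uniform signs $\sigma$, we have $\E s=0$, $\E s^2=\E r^2=1/9$ and
$\E r^4\le3/81$. So
\[
\E h\ge-\frac13\E s^2+\frac12\E r^2-\frac18\E r^4\ge\frac1{72}.
\]
Since $\epsilon F(\half)\le4\epsilon\sqrt n\le1/144$, a set $S$ with
$f(S)\ge(1-\epsilon)F(\half)$ has $h(2S-\mathbf 1)\ge1/144$. On the other hand,
if $\|A(S-\half)\|_\infty=\nu$, then $r\le2\sqrt2\lambda\nu$ and
\[
h(2S-\mathbf 1)\le3|s|+r\le5\nu/\sqrt n .
\]
Therefore $\nu\ge\sqrt n/720=\Omega(1/\epsilon)$. By case (b) of
Appendix~\ref{app:cor}, this matrix admits linear rounding with error
$O(\sqrt m)$, which gives the bound on $T$. \qed

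\end{document}
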